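\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathscr K}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\title{Elicitation and Identification of Real-Valued Properties\\ of Imprecise Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

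\begin{document}
\maketitle

\begin{abstract}
A property of an imprecise probability (IP) is elicitable if it minimizes a worst-case expected loss. Bailie and Derr gave necessary conditions for elicitability and, on finite outcome spaces, a sufficient one. They asked for a characterization, for an analogue of identifiability, and for the set of all eliciting losses. We answer the three questions for continuous real-valued IP-properties, under the regularity assumption of the classical theory, on finite and infinite outcome spaces. Three qualitative conditions characterize the limits of elicitable properties. Adding a fourth characterizes identifiability. An identifiable property is elicitable exactly when an explicit integral is finite. The loss can be read off from the values of the property on pairs of distributions, and we determine when it is unique up to a positive affine transformation.
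\end{abstract}

\section{Motivation: Which numbers can a minimax learner report?}

Minimizing an expected loss over a real parameter turns a distribution into a number, such as its mean or one of its quantiles. The maps that arise in this way are called \emph{elicitable}, and they are well understood. A continuous real-valued property that is locally non-constant is elicitable if and only if its level sets are convex. This happens if and only if the property solves an estimating equation, and its losses are obtained by integrating that equation \cite{Osb85,Lam19,SPWZ14}.

Multi-distribution learning and distributionally robust optimization \cite{HJZ22,KSW25} minimize the largest expected loss over a set of distributions, that is, over an \emph{imprecise probability} (IP). Bailie and Derr \cite{BD25} extended property elicitation to this setting. They showed that the level sets of an elicitable IP-property are closed under mixtures and unions. For finite outcome spaces they also gave a sufficient condition. That condition starts from a Bayes pair, so it presupposes a loss. This leaves the following question.
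\begin{center}
\textbf{Can one tell from an IP-property alone whether it has a loss, and what that loss is?}
\end{center}

We give an IP counterpart of the classical theory (Theorem~\ref{thm:main}). The two level set conditions, together with the existence of a ``witness'' distribution in each IP, describe exactly what can be learned to arbitrary accuracy. One more condition gives an estimating equation, and an integral test then decides exact elicitability. We also find all eliciting losses (Theorem~\ref{thm:losses}).

The answers differ from the precise ones. The mean has many losses, but with three or more outcomes only the squared error, up to scale and shift, elicits the mean of the maximum variance distribution. The largest value of a quantile, or of an expectile other than the mean, over an IP can be elicited to any accuracy but not exactly.

\section{Related work}

Our starting point is \cite{BD25}, from which we take the definition of elicitability and conditions (C) and (U) below. The model for our results is the theory of Lambert \cite{Lam19} and of Steinwart, Pasin, Williamson and Zhang \cite{SPWZ14}, which builds on Osband \cite{Osb85} and was refined in \cite{Ste15}. Section~\ref{sec:background} contains versions of their results. We prove them because we need them for losses without any regularity.

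The link between minimax decisions and distributions of maximal Bayes risk is developed by Gr\"unwald and Dawid \cite{GD04} and used for imprecise forecasts in \cite{FW24,SSG25}. The idea that unique minimizers can replace convexity in a minimax theorem appears in work of Ricceri \cite{Ric17}. Proposition~\ref{prop:saddle} is an elementary result of that kind. Miao and Pesenti \cite{MP24} study minimizers of a worst-case score over Kullback--Leibler balls. These works start from a loss, whereas our main task is to construct one.

The witness condition is a form of independence of irrelevant alternatives, which Peters and Wakker \cite{PW91} study for choices from convex sets. In our setting only one number attached to the chosen point is observed. The integral test is related to the problem of representing a convex preference by a concave function \cite{Kan77}. In particular, Example~\ref{ex:worst} reflects the classical fact that non-parallel flat indifference sets admit no such representation.

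\section{Background: Real-valued properties of precise probabilities}\label{sec:background}

Let $\PP$ be a convex set of probabilities on a measurable space $\Z$. Let $X$ be its linear span and $D=\{c(Q-P): c\in\RR,\ P,Q\in\PP\}$ the subspace of mass zero. An affine function on $\PP$ extends uniquely to a linear functional on $X$, and its restriction to $D$ determines it up to a constant. For a loss $\ell$ we write $\ell_\theta(P)=\E_{Z\sim P}[\ell(\theta,Z)]$. We require only that these expectations are finite, and we identify losses with the same expectations.

Throughout, \emph{$X$ is normed, $\PP$ is separable, and every continuous affine function $\varphi$ on $\PP$ is the expectation of a function on $\Z$}. This covers the following cases and their relatively open convex subsets:
\begin{itemize}[nosep]
\item any convex $\PP$ on a finite $\Z$;
\item all Borel probabilities on a separable metric space with the weak topology, or those on $\RR^m$ with finite $k$-th moment with the Wasserstein topology (use $z\mapsto\varphi(\delta_z)$ and the density of finitely supported measures);
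\item all densities, or all positive densities, in a separable $L^1$ space of a $\sigma$-finite measure (use $L^1$--$L^\infty$ duality).
\end{itemize}

\begin{definition}[Regular property]
Let $\Theta:\PP\to\RR$. A pair $(A,B)$ in $\PP$, or the segment $[A,B]$, \emph{straddles} $\theta$ if $\Theta(A)<\theta<\Theta(B)$. We call $\Theta$ \emph{regular} if it is continuous, its range $I$ is open, and each segment straddling $\theta$ contains exactly one point with $\Theta=\theta$.
\end{definition}

We call $\Theta(P)$ the \emph{level} of $P$. The last requirement is the segmentwise form of the usual local non-constancy assumption (cf.\ \cite[Theorem 2.3]{Ste15}). The range can be made open by discarding the extreme levels. Corollary~\ref{cor:closed} restores them for finite $\Z$. In the rest of this section, $\Theta$ is regular and has convex level sets.

\begin{lemma}[Identification function]\label{lem:V}
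There are linear functionals $V_\theta$ on $X$, $\theta\in I$, each unique up to a positive factor, with $\sgn V_\theta(P)=\sgn(\Theta(P)-\theta)$. They can be chosen so that $V_\theta(P)$ is continuous on $I\times\PP$.
\end{lemma}

\begin{proof}
Continuity and convex level sets make $\Theta$ monotone on segments. So the positive multiples of the distributions below, at and above level $\theta$ form convex cones $K^-,K^0,K^+$.

Let $x\in K^+$ and $y\in K^0$. Then $x+y\in K^+\cup K^0$. Suppose $x+y\in K^0$. Choose $A\in K^-$, $t>0$ and $\epsilon\in(0,1)$ with $x+tA\in K^0$ and $x+\epsilon y\in K^+$. Then $K^0$ contains both
\[
x+\epsilon y+tA\qquad\text{and}\qquad x+\epsilon y+(1-\epsilon)tA=\epsilon(x+y)+(1-\epsilon)(x+tA),
\]
contrary to regularity. Hence $K^++K^0\subseteq K^+$, and likewise $K^-+K^0\subseteq K^-$. The subspace $N=K^0-K^0$ therefore misses $K^\pm$. Modulo $N$, each element of $K^+$ is a negative multiple of each element of $K^-$. So $X/N$ is a line, and $V_\theta$ is a suitably signed functional with kernel $N$.

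Fix $(\theta_0,P_0)$ and a pair $(A,B)$ straddling $\theta_0$. Normalize $V_\theta(B-A)=1$ near $\theta_0$. For a small fixed $\epsilon>0$ and $(\theta,P)$ near $(\theta_0,P_0)$, the segment $(1-\epsilon)[A,B]+\epsilon P$ straddles $\theta$. The mixing weight $\tau(\theta,P)$ at which it crosses level $\theta$ is unique, hence continuous. The same holds for the crossing weight $-V_\theta(A)$ of $[A,B]$. Continuity follows from $\epsilon V_\theta(P)=-(1-\epsilon)(V_\theta(A)+\tau(\theta,P))$. A partition of unity on $I$ joins the local normalizations.
\end{proof}

Let $J\subseteq I$ be an interval. A family $(x_\theta)_{\theta\in J}$ of linear functionals on $X$, or on $D$, is \emph{descending} if each $\theta\mapsto x_\theta(y)$ is strictly decreasing on every subinterval where $V_\theta(y)>0$. This is a local condition in $\theta$. Integrals $\int_s^t$ against a monotone function, which may have jumps, are Riemann--Stieltjes integrals.

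\begin{lemma}[Osband's principle]\label{lem:osband}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item A family is descending if and only if, for some strictly increasing $G$, we have $x_s-x_t=\int_s^tV_r\,\dd G(r)$ for all $s<t$. The restrictions $x_\theta|_D$ determine $G$ up to a constant.
\item If $\ell$ elicits $\Theta$, that is, $\Theta(P)$ is the only minimizer of $\ell_\theta(P)$, then $(\ell_\theta)$ is descending on $X$.
\item If $\varphi$ is continuous and affine and $G$ is strictly increasing, then
\begin{equation}\label{eq:osband}
\ell_\theta=\varphi-\int_{\theta_0}^\theta V_r\,\dd G(r)
\end{equation}
is a loss. Its risk $\ell_\theta(P)$ strictly decreases for $\theta\le\Theta(P)$ and strictly increases for $\theta\ge\Theta(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ``if'' part is clear. For the rest it suffices to treat compact $J$. Let $d_0=B-A$ for a pair straddling all of $J$. Rescaling $V$ only changes $G$, so assume $V_r(d_0)=1$. The only candidate is then $G(r)=-x_r(d_0)$, up to a constant. If $m<V_r(y)<M$ on $[s,t]$, apply the definition to $y-md_0$ and $Md_0-y$ to get
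\[
m\,(G(t)-G(s))<x_s(y)-x_t(y)<M\,(G(t)-G(s)).
\]
Now sum over fine partitions.

(b) Let $s<t\le\Theta(P)$. Take $Q$ of level $s$ and $N\in[Q,P]$ of level $t$. The affine function $\ell_s-\ell_t$ is negative at $Q$ and positive at $N$, hence positive at $P$. So $\ell_\theta(P)$ strictly decreases up to $\Theta(P)$. Symmetrically, it strictly increases afterwards.

If $V_\theta(y)>0$, write $y$ as a difference of two positive multiples of distributions. Adding a suitable third such multiple to both gives $y=bB-aA$ with $a,b>0$ and $(A,B)$ straddling $\theta$. Thus $\ell_r(y)$ is strictly decreasing for $r$ near $\theta$.

(c) Each $\ell_\theta$ is continuous and affine, hence an expectation. Monotonicity follows from the sign of $V_r(P)$.
\end{proof}

\section{Real-valued IP-properties via minimax}

An elicitable IP-property depends only on the closed convex hull of the IP \cite[Proposition 1]{BD25}. We work on the space $\K$ of non-empty compact convex subsets of $\PP$, with the Hausdorff metric. We write $\P\vee\Q$ for the convex hull of $\P\cup\Q$. The \emph{precise restriction} of a map $f$ on $\K$ is $\Theta(P)=f(\{P\})$.

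\begin{definition}[Elicitable and identifiable IP-properties]
An IP-property $f:\K\to\RR$ is
\begin{itemize}[nosep]
\item \emph{regular} if it is continuous and $\Theta$ is regular;
\item \emph{elicitable} if, for some loss $\ell$ and all $\P\in\K$, $f(\P)$ is the only minimizer of $\sup_{P\in\P}\ell_\theta(P)$ over $\theta\in f(\K)$;
\item \emph{approximately elicitable} if, for all $\P_0\in\K$ and $\epsilon>0$, some regular elicitable $g$ satisfies $|f(\P)-g(\P)|\le\epsilon$ for all $\P\in\K$ contained in $\P_0$;
\item \emph{identifiable} if for each $\theta\in f(\K)$ there are continuous affine $u_\theta,v_\theta$ such that, for all $\P\in\K$,
\begin{equation}\label{eq:ident}
f(\P)=\theta\iff v_\theta(M)=0\text{ for some }M\in\argmax_{P\in\P}u_\theta(P).
\end{equation}
\end{itemize}
\end{definition}

Thus identification uses two functions. The first selects a least favourable distribution, and the second is an estimating equation under that distribution. On singletons, \eqref{eq:ident} is classical identifiability.

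We consider the following conditions.
\begin{itemize}
\item[(C)] If $f(\P)=f(\Q)=\theta$ and $\alpha\in[0,1]$, then $f(\alpha\P+(1-\alpha)\Q)=\theta$.
\item[(U)] If $f(\P)=f(\Q)=\theta$, then $f(\P\vee\Q)=\theta$.
\item[(W)] Each $\P\in\K$ contains a \emph{witness}: a point $P^*$ such that $f(\Q)=f(\P)$ whenever $\Q\in\K$ and $P^*\in\Q\subseteq\P$.
\item[(N)] If $(A,B_0)$ and $(A,B_1)$ straddle $\theta$, then $f([A,(1-\alpha)B_0+\alpha B_1])=\theta$ holds for at most one $\alpha\in[0,1]$ or for all of them.
\end{itemize}

The last condition needs some notation. We will see that, for regular $f$, these four conditions yield functionals $u_\theta$ on $D$, unique up to positive factors, such that
\begin{equation}\label{eq:u}
\sgn\big(f([A,B])-\theta\big)=\sgn u_\theta(B-A)\qquad\text{whenever $(A,B)$ straddles $\theta$.}
\end{equation}
A level $\theta\in I$ is \emph{upper}, \emph{lower} or \emph{neutral} if the left side is always $1$, always $-1$ or always $0$, respectively. In these three cases $\theta$ is \emph{degenerate}. Equivalently, $u_\theta$ is a multiple of $V_\theta|_D$.

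A \emph{chart} is a compact interval $J\subseteq I$ of positive length together with a direction $d_0\in D$ such that, for $r\in J$, $V_r(d_0)>0$ and $u_r(d_0)$ has a constant sign $\omega\in\{-1,1\}$. In a chart we use the normalized functionals
\[
\bar u_r=u_r/u_r(d_0),\qquad \bar V_r=V_r/V_r(d_0)\qquad\text{on }D.
\]
They coincide exactly at the degenerate levels.

To measure them, fix a compact $\C\subseteq\PP$ such that every continuous affine function that is constant on $\C$ is constant on $\PP$. For instance, take $P_0$ and the points $P_0+\epsilon_n(P_n-P_0)$, with $(P_n)$ dense and $\epsilon_n\downarrow0$ fast enough. Put $\|x\|=\max_{P,Q\in\C}x(Q-P)$. For finite $\Z$, any norm can be used below.
\begin{itemize}
\item[(F)] Every upper or lower level is interior to a chart on which $\bar u$ is continuous and of bounded variation, with
\begin{equation}\label{eq:F}
\int_J\frac{\|\dd\bar u_r\|}{\|\bar u_r-\bar V_r\|}<\infty.
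\end{equation}
\end{itemize}
Here $\|\dd\bar u\|$ is the arc length measure and $1/0=\infty$. So \eqref{eq:F} requires in particular that the degenerate levels carry no arc length. Condition (F) is vacuous if there is no upper or lower level.

\begin{theorem}[Characterization]\label{thm:main}
Let $f:\K\to\RR$ be regular.
\begin{enumerate}[label=(\Roman*),nosep]
\item $f$ is approximately elicitable if and only if it satisfies \textup{(C), (U)} and \textup{(W)}.
\item $f$ is identifiable if and only if it satisfies \textup{(C), (U), (W)} and \textup{(N)}.
\item $f$ is elicitable if and only if it satisfies \textup{(C), (U), (W), (N)} and \textup{(F)}.
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections. ``By symmetry'' refers to replacing $f$ by $-f$.

\subsection{Necessary conditions via saddle points}

The first result holds for an arbitrary set of reports.

\begin{prop}[Automatic saddle point]\label{prop:saddle}
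Suppose that $\sup_{P\in\P}\ell_\theta(P)$ has exactly one minimizer $f(\P)$ for each $\P\in\K$. Let $P^*$ maximize the Bayes risk $L(P)=\min_\theta\ell_\theta(P)$ over $\P$. Then $P^*$ maximizes $\ell_{\Theta(P^*)}$ over $\P$, and it is a witness of $\P$.
\end{prop}

\begin{proof}
Let $Q\in\P$. For $t\in(0,1)$ put $P_t=(1-t)P^*+tQ$ and $\theta_t=\Theta(P_t)$. Since
\[
\ell_{\theta_t}(P^*)\ge L(P^*)\ge L(P_t)=\ell_{\theta_t}(P_t),
\]
the worst-case risk of $\theta_t$ on $[P^*,Q]$ is
\[
\ell_{\theta_t}(P^*)=\frac{L(P_t)-t\,\ell_{\theta_t}(Q)}{1-t}\le\frac{L(P^*)-tL(Q)}{1-t}.
\]
Letting $t\to0$, we see that the report $f([P^*,Q])$ has risk at most $L(P^*)$ at both $P^*$ and $Q$. The bound at $P^*$ shows that this report is $\Theta(P^*)$. The bound at $Q$ is then the first claim. On any $\Q$ with $P^*\in\Q\subseteq\P$, the report $\Theta(P^*)$ therefore has worst-case risk $L(P^*)$. Every other report has larger risk at $P^*$.
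\end{proof}

\begin{remark}
Uniqueness matters here. Take two outcomes and the zero-one loss, and add a report ``abstain'' with constant loss $0.6$. Abstaining is minimax for the whole simplex, but it is never a Bayes act. So the inclusion in \cite[Proposition 2]{BD25} needs an extra hypothesis, such as randomized reports, and we do not use it.
\end{remark}

\begin{prop}[Necessary conditions]\label{prop:nec}
A regular, approximately elicitable $f$ satisfies \textup{(C), (U)} and \textup{(W)}. If a loss $\ell$ elicits $f$, then in addition
\begin{equation}\label{eq:sign}
\sgn\big(f([A,B])-\theta\big)=\sgn\ell_\theta(B-A)\qquad\text{whenever $(A,B)$ straddles $\theta$,}
\end{equation}
and hence \textup{(N)} holds.
\end{prop}

\begin{proof}
\emph{Witnesses pass to limits.} Let $\P_n\subseteq\P$ converge to $\P$, and let $f_n\to f$ uniformly on the members of $\K$ contained in $\P$. Suppose $P_n$ is a witness of $\P_n$ for $f_n$. Pass to a subsequence with $P_n\to P^*$. Given $P^*\in\Q\subseteq\P$, let $\delta_n$ be the sum of the distances from $\P_n$ to $\P$ and from $P_n$ to $P^*$. The sets $\Q_n=\{P\in\P_n:\operatorname{dist}(P,\Q)\le\delta_n\}$ belong to $\K$, contain $P_n$ and converge to $\Q$. From $f_n(\Q_n)=f_n(\P_n)$ we get $f(\Q)=f(\P)$.

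\emph{Elicitable $f$.} The worst-case risk on a mixture of two IPs is the mixture of their worst-case risks, and on $\P\vee\Q$ it is their maximum. This gives (C) and (U), as in \cite{BD25}. The Bayes risk is upper semicontinuous on each polytope, so polytopes have witnesses by Proposition~\ref{prop:saddle}. Approximation by inscribed polytopes gives (W).

For \eqref{eq:sign}, let $P^*$ maximize $L$ on $[A,B]$ and put $\theta^*=\Theta(P^*)=f([A,B])$. If $\theta^*\ge\theta$, then $P^*\ne A$, so $\ell_{\theta^*}(B-A)\ge0$. If $\theta^*\le\theta$, the reverse inequality holds. By Lemma~\ref{lem:osband}(b), $\ell_r(B-A)$ is strictly decreasing on $[\Theta(A),\Theta(B)]$, which contains $\theta$ and $\theta^*$. This proves \eqref{eq:sign}.

\emph{Approximately elicitable $f$.} Condition (W) follows from the first step. For continuous $g$, conditions (C) and (U) are equivalent to \emph{betweenness}: both $g(\alpha\P+(1-\alpha)\Q)$ and $g(\P\vee\Q)$ lie weakly between $g(\P)$ and $g(\Q)$. For mixtures this follows from the intermediate value theorem. For $\mathcal S=\P\vee\Q$, suppose that a number $c$ strictly separates $g(\mathcal S)$ from both $g(\P)$ and $g(\Q)$. Then $g$ equals $c$ at a mixture $\P'$ of $\P$ and $\mathcal S$, and at a mixture $\Q'$ of $\Q$ and $\mathcal S$. But $\P'\vee\Q'=\mathcal S$, contrary to (U). Betweenness passes to limits, so $f$ satisfies (C) and (U).
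\end{proof}

\subsection{From level sets to identification}

In the next two lemmas, $f$ is regular and satisfies (C), (U) and (W). The value $f(\P)$ is the level of any witness, so $f(\K)=I$. Put $D_\theta=\{d\in D:V_\theta(d)>0\}$.

For each $\theta\in I$ and each finite-dimensional subspace $F\subseteq D$ there is a \emph{base point}: a distribution $M$ of level $\theta$ with $M+e\in\PP$ for all small $e\in F$. Indeed, if the differences $Q_i-P_i$ span $F$, then the barycentre of all the $P_i$ and $Q_i$ admits these perturbations. So does every mixture that gives the barycentre positive weight, and one such mixture has level $\theta$.

The key fact is that the side of $\theta$ on which $f([A,B])$ falls depends only on the direction $B-A$.

\begin{lemma}[Directions]\label{lem:dir}
There are functions $\sigma_\theta:D_\theta\to\{-1,0,1\}$ with $\sigma_\theta(c(B-A))=\sgn(f([A,B])-\theta)$ for all $c>0$ and all $(A,B)$ straddling $\theta$. Moreover:
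\begin{enumerate}[label=(\alph*),nosep]
\item For finite-dimensional $F\subseteq D$, the sets where $\sigma_\theta(d)=1$ and where $\sigma_\theta(d)=-1$ are open in $I\times F$.
\item If $s<t$, $V_r(d)>0$ on $[s,t]$ and $\sigma_t(d)\ge0$, then $\sigma_s(d)=1$.
\item Let $\Theta(M)=\theta$. If $\Theta(Q)>\theta$, then $f([M,Q])=\theta$ if and only if $\sigma_\theta(Q-M)\le0$. If $\Theta(Q)<\theta$, then $f([M,Q])=\theta$ if and only if $\sigma_\theta(M-Q)\ge0$.
\item The sets $\{\sigma_\theta\le0\}$, $\{\sigma_\theta=-1\}$, $\{\sigma_\theta\ge0\}$ and $\{\sigma_\theta=1\}$ are convex.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Nested segments.} Let $S'\subseteq S$ both straddle $\theta$. We claim that $f(S)=\theta$ if and only if $f(S')=\theta$. If $f(S)=\theta$, the witness of $S$ is its only point of level $\theta$. This point lies in $S'$, so $f(S')=\theta$.

Conversely, let $f(S')=\theta$ and put $S_\alpha=(1-\alpha)S'+\alpha S$, so that $S'\subseteq S_\alpha\subseteq S$. If $f(S_\alpha)$ is close to $\theta$, then a witness of $S_\alpha$ lies in $S'$, because $\Theta$ is monotone on $S$. In that case $f(S_\alpha)=f(S')=\theta$. Hence $\{\alpha:f(S_\alpha)=\theta\}$ is open and closed in $[0,1]$, and $f(S)=\theta$.

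\emph{Parallel segments.} Let $S_0,S_1$ be parallel segments straddling $\theta$. Each $S_\alpha=(1-\alpha)S_0+\alpha S_1$ is again such a segment. Suppose $f(S_\alpha)=\theta$, and let $\alpha<\beta<1$. Then $S_\beta=(1-\gamma)S_\alpha+\gamma S_1$ with $\gamma\in(0,1)$. If $M_1$ is the point of level $\theta$ in $S_1$, then $S_\beta$ contains $(1-\gamma)S_\alpha+\gamma M_1$. This smaller segment straddles $\theta$ and has value $\theta$ by (C). So $f(S_\beta)=\theta$. The same argument covers $0<\beta<\alpha$.

By continuity, $f(S_\alpha)-\theta$ vanishes for all $\alpha$ or for none, so its sign is constant. Every $d\in D_\theta$ is the direction of a straddling segment through a base point. Thus $\sigma_\theta$ is well defined.

(a), (b) Take a base point $M$ and a small $\epsilon>0$. For $(r,e)$ near $(\theta,d)$ in $I\times F$,
\[
\sigma_r(e)=\sgn\big(f([M-\epsilon e,M+\epsilon e])-r\big).
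\]
This gives (a). With $e=d$, it shows that $r\mapsto\sigma_r(d)$ is locally non-increasing with isolated zeros. This gives (b).

(c) Let $\Theta(Q)>\theta$. Then $f([M,Q])\ge\theta$ by (W), and $(M,Q)$ straddles every $r$ slightly above $\theta$. So $f([M,Q])>\theta$ if and only if $\sigma_r(Q-M)=1$ for all $r>\theta$ close enough to $\theta$. By (a) and (b), this is equivalent to $\sigma_\theta(Q-M)=1$. The other case follows by symmetry.

(d) Let $\sigma_\theta(d_1),\sigma_\theta(d_2)\le0$ and $d\in[d_1,d_2]$. Take a base point $M$ and consider the convex hull of $M$, $M+\epsilon d_1$ and $M+\epsilon d_2$. It has value $\theta$ by (c) and (U). Its only point of level $\theta$ is $M$, so $M$ is its witness. Hence $f([M,M+\epsilon d])=\theta$, and (c) gives $\sigma_\theta(d)\le0$.

If $\sigma_\theta(d_1)=\sigma_\theta(d_2)=-1$, the same holds at a level $r$ slightly below $\theta$, by (a). Then $\sigma_r(d)\le0$, and (b) gives $\sigma_\theta(d)=-1$. The other two sets are convex by symmetry.
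\end{proof}

\begin{lemma}[The second identification function]\label{lem:u}
For each $\theta\in I$ there is a non-zero linear functional $u_\theta$ on $D$ such that $P\mapsto u_\theta(P-P_0)$ is continuous on $\PP$ and, for $d\in D_\theta$,
\begin{equation}\label{eq:weak}
\sigma_\theta(d)=1\iff u_\theta(d)>0,\qquad\quad \sigma_\theta(d)=-1\implies u_\theta(d)<0.
\end{equation}
If \textup{(N)} holds and we replace $u_\theta$ by $0$ at neutral levels, then $\sigma_\theta=\sgn u_\theta$ on $D_\theta$. This is \eqref{eq:u}, and it determines $u_\theta$ up to a positive factor.
\end{lemma}

\begin{proof}
If $\sigma_\theta$ is always $1$, take $u_\theta=V_\theta$. If it is never $1$, take $u_\theta=-V_\theta$. In the remaining case, $\{\sigma_\theta=1\}$ and $\{\sigma_\theta\le0\}$ are disjoint non-empty convex cones, and the first is algebraically open. The separation theorem gives a linear $u_\theta$ that is positive on the first and non-positive on the second. It is negative on the algebraically open set $\{\sigma_\theta=-1\}$. This proves \eqref{eq:weak}.

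For continuity in the remaining case, choose $e,d_1\in D_\theta$ with $u_\theta(e)=0<u_\theta(d_1)$. Take a base point $M$, and scale $e,d_1$ so that $M\pm d\in\PP$ for $d\in[e,d_1]$. Fix $P_0\in\PP$ and consider the segments
\[
\big[(1-\epsilon)(M-d)+\epsilon P',\ (1-\epsilon)(M+d)+\epsilon P\big].
\]
Fix $\epsilon>0$ so that, for $P=P'=P_0$, they straddle $\theta$ for all $d\in[e,d_1]$. For each $d\ne e$ the value of $f$ then exceeds $\theta$. Both facts persist for $P,P'$ in a neighbourhood of $P_0$, which may depend on $d$. There we have $2(1-\epsilon)u_\theta(d)+\epsilon u_\theta(P-P')>0$, so $|u_\theta(P-P_0)|<2u_\theta(d)/\epsilon$. Letting $d\to e$ proves continuity at $P_0$.

Assume (N). On any segment $[d,d']\subseteq D_\theta$, the function $\sigma_\theta$ has at most one zero or vanishes identically. To see this, apply (N) to $A=M-\delta d$, $B_0=A+\epsilon d$ and $B_1=A+\epsilon d'$, where $M$ is a base point and $0<\delta\ll\epsilon\ll1$.

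In the remaining case above, \eqref{eq:weak} shows that $\sigma_\theta$ vanishes where $u_\theta$ does. If $u_\theta(d)<0=\sigma_\theta(d)$, then $[d,d_1]$ contains two zeros and a non-zero value, which is impossible. Next, suppose $\sigma_\theta$ is never $1$, but $\sigma_\theta(d)=0$ and $\sigma_\theta(d')=-1$. Prolong $[d',d]$ slightly beyond $d$. By convexity of $\{\sigma_\theta=-1\}$, the function $\sigma_\theta$ vanishes on the prolongation, which is again impossible. So $\sigma_\theta=\sgn u_\theta$ in all cases.

Finally, a functional without zeros on the half-space $D_\theta$ is a multiple of $V_\theta$. If it has zeros there, they span its kernel. This gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
Assume the four conditions. Extend $u_\theta$ to an affine function on $\PP$ and take $v_\theta=V_\theta$. By Lemma~\ref{lem:dir}(c), if $\Theta(M)=\theta\ne\Theta(Q)$, then
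\[
f([M,Q])=\theta\iff u_\theta(Q)\le u_\theta(M).
\]
Let $f(\P)=\theta$. If $V_\theta$ vanishes on $\P$, any maximizer of $u_\theta$ satisfies \eqref{eq:ident}. Otherwise the points with $V_\theta\ne0$ are dense in $\P$, and the display shows that a witness maximizes $u_\theta$. Conversely, let $M$ be a maximizer of level $\theta$ and let $P^*$ be a witness. Either $\Theta(P^*)=\theta$, or the display gives $f([M,P^*])=\theta$. In both cases $f(\P)=\theta$.

Now assume \eqref{eq:ident}. A point $M$ as in \eqref{eq:ident} is a witness. Given such points for $\P$ and $\Q$, their mixture proves (C), and the one with larger $u_\theta$ proves (U). Singletons show that $v_\theta$ vanishes exactly at level $\theta$. Hence a straddling pair has $f([A,B])=\theta$ if and only if $u_\theta(A)=u_\theta(B)$. This gives (N).
\end{proof}

\subsection{Sufficient conditions for approximate elicitability}

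\begin{proof}[Proof of Theorem~\ref{thm:main}(I)]
Necessity is Proposition~\ref{prop:nec}. Assume (C), (U) and (W), and fix $\P_0\in\K$ and $\eta>0$. Choose $t_0<\dots<t_n$ in $I$ with gaps at most $\eta$ and with $\Theta(\P_0)\subseteq[t_0,t_n]$. Choose $d_0$ with $V_r(d_0)>0$ on $[t_0,t_n]$. Write $u_i$ for the non-zero functional at level $t_i$ that satisfies \eqref{eq:weak}.

\emph{Step 1: linking consecutive levels.} There are $\alpha_i,\beta_i\ge0$ and a finite measure $m_i\ge0$ on $[t_{i-1},t_i]$, not all zero, with
\begin{equation}\label{eq:link}
\alpha_iu_{i-1}-\beta_iu_i=\int V_r\,\dd m_i(r)\qquad\text{on }D.
\end{equation}
Indeed, consider the functionals $-\alpha u_{i-1}+\beta u_i+\int V_r\,\dd m$ with $\alpha,\beta,m\ge0$ of total mass one. They form a convex set that is compact for pointwise convergence on $D$. If it missed $0$, all its members would be positive at some $d\in D$. Then $u_{i-1}(d)<0<u_i(d)$ and $V_r(d)>0$ on $[t_{i-1},t_i]$, contrary to Lemma~\ref{lem:dir}(b).

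Evaluate \eqref{eq:link} at $d_0$. The numbers $\alpha_i,\beta_i$ cannot both vanish. If one does, then $m_i\ne0$, since $u_{i-1},u_i\ne0$. So $\alpha_i=0$ implies $u_i(d_0)<0$, and $\beta_j=0$ implies $u_{j-1}(d_0)>0$. By Lemma~\ref{lem:dir}(b), $\alpha_i=\beta_j=0$ is possible only for $j<i$. Hence there is $k\in\{0,\dots,n\}$ with $\alpha_i>0$ for $i\le k$ and $\beta_i>0$ for $i>k$.

\emph{Step 2: a loss.} Let $m_i^\delta$ have positive densities on $[t_{i-1},t_i]$ and converge weakly to $m_i$ as $\delta\downarrow0$. Put $y_k=u_k$. Define the other $y_i$, moving outwards from $k$, by
\[
(\alpha_i+\delta)\,y_{i-1}-(\beta_i+\delta)\,y_i=\int V_r\,\dd m_i^\delta(r).
\]
We only divide by numbers with positive limits, and $V$ is uniformly continuous on $[t_0,t_n]\times\P_0$. So $y_i\to u_i$ uniformly on $\P_0-\P_0$.

Put $\lambda_0=1$ and $\lambda_i=\lambda_{i-1}(\beta_i+\delta)/(\alpha_i+\delta)$. Then $\lambda_{i-1}y_{i-1}-\lambda_iy_i$ is a positive multiple of $\int V_r\,\dd m_i^\delta$. Thus some loss \eqref{eq:osband} with continuous $G$ satisfies $\ell_{t_i}|_D=\lambda_iy_i$ for all $i$.

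This loss is jointly continuous. By Lemma~\ref{lem:osband}(c), $\max_\P\ell_\theta$ is strictly quasiconvex in $\theta$, and it increases as $\theta$ moves away from the compact interval $\Theta(\P)$. So it has a unique minimizer $g(\P)\in\Theta(\P)$, which is continuous in $\P$. The property $g$ is regular and elicitable, with precise restriction $\Theta$.

\emph{Step 3: comparison.} The sets
\begin{align*}
C_i^+&=\{(P,Q)\in\P_0^2:\Theta(P)\le t_i-\eta,\ f([P,Q])\ge t_i+\eta\},\\
C_i^-&=\{(P,Q)\in\P_0^2:\Theta(Q)\ge t_i+\eta,\ f([P,Q])\le t_i-\eta\}
\end{align*}
are compact and consist of pairs straddling $t_i$. By \eqref{eq:weak}, $\pm u_i(Q-P)>0$ on $C_i^\pm$. For small $\delta$ the same holds for $y_i$. By \eqref{eq:sign}, $g([P,Q])>t_i$ on $C_i^+$ and $g([P,Q])<t_i$ on $C_i^-$.

Suppose $f$ and $g$ differ by more than $3\eta$ at $[P,Q]\subseteq\P_0$, where $\Theta(P)\le\Theta(Q)$. Both values lie in $[\Theta(P),\Theta(Q)]$, and some $t_i$ lies between them at distance at least $\eta$ from each. Then $(P,Q)$ lies in $C_i^+$ or $C_i^-$, with $g$ on the wrong side of $t_i$. So $|f-g|\le3\eta$ on segments in $\P_0$.

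For a general $\P\subseteq\P_0$, take a witness $P$ for $f$ and a witness $Q$ for $g$. Then $f(\P)=f([P,Q])$ and $g(\P)=g([P,Q])$, so $|f(\P)-g(\P)|\le3\eta$.
\end{proof}

\subsection{An integral test for exact elicitability}

In this subsection $f$ is regular and satisfies (C), (U), (W) and (N), and $u_\theta$ is as in \eqref{eq:u}. A family $(x_\theta)$ on $D$ is \emph{admissible} if it is descending and each $x_\theta$ is a positive multiple of $u_\theta$.

\begin{lemma}\label{lem:adm}
The map $\ell\mapsto(\ell_\theta|_D)_{\theta\in I}$ is a bijection from the losses eliciting $f$, up to an additive constant, onto the admissible families on $I$. Each such loss has the form \eqref{eq:osband}.
\end{lemma}

\begin{proof}
An eliciting loss gives an admissible family by Lemma~\ref{lem:osband}(b), \eqref{eq:sign} and the uniqueness of $u_\theta$. In particular each $\ell_\theta$ is continuous. By Lemma~\ref{lem:osband}(a), $\ell$ has the form \eqref{eq:osband}, and the family determines it up to a constant.

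Conversely, by Lemma~\ref{lem:osband}(a), an admissible family is the restriction of a loss \eqref{eq:osband}. Let $\theta=f(\P)$ and take $M$ as in \eqref{eq:ident}. For $t\ne\theta$ we get $\max_\P\ell_\theta=\ell_\theta(M)<\ell_t(M)\le\max_\P\ell_t$.
\end{proof}

It remains to choose one scalar factor at each level. These factors must satisfy one differential equation for every direction in $D$. The next lemma shows that the equations are automatically compatible.

\begin{lemma}[Automatic integrability]\label{lem:int}
In a chart, $r\mapsto\bar u_r(d)$ is continuous for each $d\in D$. The set $O\subseteq J$ of non-degenerate levels is relatively open. On $O$, the curve $\bar u$ is norm continuous and locally of bounded variation, and
\begin{equation}\label{eq:ode}
\dd\bar u=\omega\,(\bar u-\bar V)\,\dd\nu,\qquad\text{where}\quad \dd\nu=\frac{\|\dd\bar u\|}{\|\bar u-\bar V\|}.
\end{equation}
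The measure $\nu$ on $O$ is locally finite, has no atoms, and is positive on intervals of positive length.
\end{lemma}

\begin{proof}
By symmetry let $\omega=1$. Fix $\theta\in J$. Since $\bar u_r(d_0)=1$, pointwise continuity follows once $\bar u_r(e)\to0$ as $r\to\theta$, for $e$ in a set spanning $\ker\bar u_\theta$.

If $\theta$ is upper and $e$ is in the kernel, then $\sigma_\theta(\eta d_0\pm e)=1$ for all $\eta>0$. If $\theta$ is non-degenerate, the kernel is spanned by its elements $e\in D_\theta$, and these satisfy $\sigma_\theta(e\pm\eta d_0)=\pm1$ for small $\eta>0$. In both cases Lemma~\ref{lem:dir}(a) gives $|\bar u_r(e)|<\eta$ for $r$ near $\theta$. This proves pointwise continuity, so $O=\{r:\bar u_r\ne\bar V_r\}$ is relatively open.

Let $s<t$ in $J$ and $d\in D$. If $c$ is smaller than $\bar u_t(d)$ and than all $\bar V_r(d)$ with $r\in[s,t]$, then Lemma~\ref{lem:dir}(b), applied to $d-cd_0$, gives $\bar u_s(d)>c$. By separation, on each finite-dimensional subspace of $D$, the functional $\bar u_s$ lies in the convex hull of $\bar u_t$ and these $\bar V_r$. That is, on the subspace,
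\begin{equation}\label{eq:hull}
\bar u_s-\bar u_t=a\,(V^*-\bar u_t)\qquad\text{for some }a\in[0,1],\ V^*\in\operatorname{co}\{\bar V_r:r\in[s,t]\}.
\end{equation}

Now let $\theta\in O$ and choose $d_1$ with $\sigma_\theta(d_1)=-1$. Put $p(r)=\bar u_r(d_1)$ and $q(r)=\bar V_r(d_1)$. We work on a compact interval that is a neighbourhood of $\theta$ in $J$ and on which $p<0<q$. There Lemma~\ref{lem:dir}(b), applied to $d_1-p(t)d_0$, gives $p(s)>p(t)$ for $s<t$. Using \eqref{eq:hull} on the span of $d_1$ and $d$, and eliminating $a$, we obtain
\[
\bar u_t(d)-\bar u_s(d)=\frac{\bar u_t(d)-V^*(d)}{V^*(d_1)-p(t)}\,\big(p(s)-p(t)\big).
\]
Sum over fine partitions. By uniform continuity,
\[
\dd\bar u(d)=(\bar u-\bar V)(d)\,\dd\nu',\qquad\text{where}\quad\dd\nu'=\frac{-\dd p}{q-p}.
\]
The measure $\nu'$ does not depend on $d$. It is finite, has no atoms and is positive on intervals.

If $\lambda>0$ solves $\dd\log\lambda=-\dd\nu'$, then $\dd(\lambda\bar u)=\bar V\,\dd\lambda$. Since $\bar V$ is norm continuous, $\bar u$ is norm continuous and of bounded variation. Its arc length measure is therefore $\|\bar u-\bar V\|\,\dd\nu'$. Hence $\nu'=\nu$.
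\end{proof}

\begin{prop}[All solutions in a chart]\label{prop:chart}
Fix a chart and a function $\lambda:J\to(0,\infty)$. The family $x_r=\omega\lambda(r)\bar u_r$ is admissible on $J$ if and only if
\begin{enumerate}[label=(\alph*),nosep]
\item $\bar u$ is continuous and of bounded variation on $J$, and \eqref{eq:F} holds;
\item $\omega\lambda$ is strictly decreasing, and $|\dd\lambda|/\lambda=\dd\nu$ on $O$.
\end{enumerate}
\end{prop}

\begin{proof}
By symmetry let $\omega=1$. By Lemma~\ref{lem:osband}(a), admissibility means that $\lambda$ is strictly decreasing and
\begin{equation}\label{eq:adm}
\lambda(t)\bar u_t-\lambda(s)\bar u_s=\int_s^t\bar V_r\,\dd\lambda(r)\qquad(s<t).
\end{equation}
Both sides come from continuous affine functions, so it suffices to test \eqref{eq:adm} on $\C-\C$.

If \eqref{eq:adm} holds, then $\bar u$ has bounded variation, because $\lambda$ is monotone and bounded away from zero. Its one-sided limits then exist uniformly on $\C-\C$. They equal its values by Lemma~\ref{lem:int}, so $\bar u$ is norm continuous.

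For continuous $\bar u$ of bounded variation, integration by parts shows that \eqref{eq:adm} is equivalent to the identity of measures
\[
\lambda\,\dd\bar u=(\bar u-\bar V)\,|\dd\lambda|.
\]
Either form allows $\lambda$ to jump only where $\bar u=\bar V$, so conventions at jumps do not matter. On $O$, by \eqref{eq:ode}, the identity says that $|\dd\lambda|/\lambda=\dd\nu$. It also implies $\|\dd\bar u\|\le\|\bar u-\bar V\|\,|\dd\lambda|/\lambda$ on $J$, which gives \eqref{eq:F}. Conversely, (b) gives the identity on $O$, and under \eqref{eq:F} both of its sides vanish on $J\setminus O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(III)]
Under the first four conditions, every non-neutral level is interior to a chart, by Lemma~\ref{lem:dir}(a). Necessity therefore follows from Proposition~\ref{prop:nec}, Lemma~\ref{lem:adm} and Proposition~\ref{prop:chart}.

Assume all five conditions. Every non-neutral level is interior to a chart satisfying Proposition~\ref{prop:chart}(a). For upper and lower levels this is (F), and for the others it follows from Lemma~\ref{lem:int}. On such a chart, let $\rho$ be $\nu$ on $O$ and Lebesgue measure on $J\setminus O$. This measure is finite, has no atoms and is positive on intervals. So $\lambda(r)=\exp(-\omega\rho([\min J,r]))$ gives an admissible family on $J$.

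There is at most one neutral level, because a single pair can straddle any two levels. Remove it from $I$, if it exists. Each remaining component is a locally finite union of consecutive compact intervals that carry admissible families. Multiply these families successively by positive constants so that they agree at common endpoints. This gives an admissible family on each component.

At a neutral level $\theta_0$ put $x_{\theta_0}=0$. Suppose $V_r(d)>0$ on an interval containing $\theta_0$. By Lemma~\ref{lem:dir}(b), $x_r(d)$ is positive there before $\theta_0$ and negative after it. So the family is descending on all of $I$, and Lemma~\ref{lem:adm} gives a loss.
\end{proof}

The proof also shows that (F) does not depend on the choice of $\C$ or of the charts. The following examples show that the three classes in Theorem~\ref{thm:main} are different.

\begin{example}[Worst-case values]\label{ex:worst}
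Let $\Theta$ be regular with convex level sets, and let $f(\P)=\max_{P\in\P}\Theta(P)$. Then \eqref{eq:ident} holds with $u_\theta=v_\theta=V_\theta$. So $f$ is identifiable and approximately elicitable. Every level is upper, so (F) says that the $V_\theta|_D$ are all positive multiples of one functional. Therefore \emph{$f$ is elicitable if and only if $\Theta$ is a strictly increasing function of a single expectation}.

Thus the largest mean is elicitable. The largest $\tau$-quantile, on positive densities on $\RR$, is not, since there $V_\theta(z)=\tau-\mathbf 1\{z\le\theta\}$. Neither is the largest $\tau$-expectile for $\tau\ne1/2$, on distributions on $\RR$ with finite mean, where $V_\theta(z)=\tau(z-\theta)^+-(1-\tau)(\theta-z)^+$.
\end{example}

\begin{example}[A threshold]
Identify the open simplex on three outcomes affinely with a small open triangle around the origin of the $(x,y)$-plane. For $\kappa\ge1$ and $t\in[-1,1]$ put
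\[
p(t)=\sgn(t)|t|^\kappa,\qquad u_t=x+p(t)y,\qquad V_t=x+(p(t)-t^2)y-t.
\]
If the triangle is small enough, $V_t$ is strictly decreasing in $t$ and changes sign at each of its points.

For each $\P$, exactly one $t$ satisfies $0\in V_t(\argmax_\P u_t)$. One exists because this interval-valued map has a closed graph, is positive at $t=-1$ and is negative at $t=1$. Suppose $s<t$ were two solutions, with maximizers $M_s,M_t$ of levels $s,t$. Then $d=M_t-M_s$ satisfies $u_s(d)\le0\le u_t(d)$, so $d_y\ge0$. But then $u_s(d)=V_s(d)+s^2d_y>0$, a contradiction.

The solution defines a regular identifiable $f$. Its only degenerate level is the upper level $0$. With $d_0=(1,0)$, the integral \eqref{eq:F} is $\kappa\int_J|t|^{\kappa-3}\,\dd t$. So $f$ is elicitable if and only if $\kappa>2$.
\end{example}

\begin{example}[Failure of (N)]
Let $\PP$ consist of the distributions on $\RR$ with finite variance, and let $c(r)=\sgn(r)(|r|-1)^+$. Define $f(\P)=c(r)$, where $r$ minimizes the coercive convex function $\max_{P\in\P}\E_P[Z^2-2rZ]+c(r)^2$. Since $c^2$ is strictly convex off $[-1,1]$, all minimizers give the same value. The property is regular, and $\Theta$ is the mean.

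Two IPs with the same value either share a minimizer or both have one in $[-1,1]$. This gives (C) and (U). A saddle point gives (W). However, a pair straddling $0$ has $f([A,B])=0$ exactly when $|\E_BZ^2-\E_AZ^2|\le2(\E_BZ-\E_AZ)$. So (N) fails, and $f$ is approximately elicitable but not identifiable.
\end{example}

\subsection{The eliciting losses}

\begin{theorem}[All losses]\label{thm:losses}
Let $f$ be regular and elicitable.
\begin{enumerate}[label=(\Roman*),nosep]
\item Up to an additive constant, its losses correspond bijectively to the choices of $x_\theta\in(0,\infty)u_\theta$ for which, in every chart, $\lambda(r)=|x_r(d_0)|$ satisfies Proposition~\ref{prop:chart}(b).
\item On any interval of non-degenerate levels, two eliciting losses satisfy $\ell'=a\ell+b$ for constants $a>0$ and $b$.
\item The loss is unique up to such a transformation if and only if $f$ has no degenerate level. In that case the Bayes risk is unique in the same sense.
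\end{enumerate}
\end{theorem}

\begin{proof}
Part (I) combines Lemma~\ref{lem:adm} and Proposition~\ref{prop:chart}, since a neutral level was shown above to impose no further constraint.

In a chart with $O=J$, the function $\lambda$ is determined up to a constant factor. So on an interval of non-degenerate levels, two admissible families satisfy $x'=ax$. By Lemma~\ref{lem:osband}(a), $G'-aG$ is constant there. Hence $\ell'_\theta(P)-a\ell_\theta(P)$ depends on neither $\theta$ nor $P$. This proves (II) and the ``if'' part of (III).

Let $x$ be admissible, and let $\theta_0$ be upper or neutral. Double $x_r$ for all $r<\theta_0$. If $r<\theta_0$ and $V(d)>0$ on $[r,\theta_0]$, then $x_r(d)>0$. So the new family is still admissible, and it is not proportional to $x$. Lower levels follow by symmetry.
\end{proof}

\begin{example}[Squared error]
Let $\PP$ be the open simplex on a finite $\Z\subseteq\RR$ with at least three points, or the set of distributions on $\RR$ with finite variance. The squared error elicits the mean of a maximum variance distribution in $\P$ (cf.\ \cite{BD25}). The functions $u_\theta(z)=(z-\theta)^2$ and $V_\theta(z)=z-\theta$ are linearly independent modulo constants, so no level is degenerate. The only eliciting losses are therefore $a(z-\theta)^2+b$ with $a>0$. For the precise mean, every Bregman loss with a strictly convex generator works \cite{Sav71}.
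\end{example}

Theorem~\ref{thm:losses} lists all candidate losses, so it also settles the case of the closed simplex.

\begin{corollary}\label{cor:closed}
Let $\Z$ be finite, and let $f$ be real-valued and continuous on all non-empty closed convex subsets of $\Delta(\Z)$. Suppose that its restriction $f^\circ$ to subsets of the open simplex is regular. Then $f$ is elicitable if and only if $f^\circ$ is elicited by a bounded loss.
\end{corollary}

\begin{proof}
Write $I=(a,b)$, so that $\Theta(\Delta(\Z))=[a,b]$. If $\ell$ elicits $f$, it elicits $f^\circ$. The first step in the proof of Lemma~\ref{lem:osband}(b) gives $L(P)\le\ell_\theta(P)\le\max\{\ell_a(P),\ell_b(P)\}$ for all $P$. So $\ell$ is bounded.

Conversely, let a bounded $\ell$ elicit $f^\circ$. For interior $P$, the risk $\ell_\theta(P)$ is monotone near $a$ and $b$. We can therefore define $\ell_a$ and $\ell_b$ as limits. For boundary $P$, mixing $P$ with an interior point of level $r$ shows that $V_r(P)>0$ if $r<\Theta(P)$, and $V_r(P)<0$ if $r>\Theta(P)$. By \eqref{eq:osband}, $\max_\P\ell_\theta$ is strictly quasiconvex on $[a,b]$. So it has at most one minimizer.

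Let $\theta=f(\P)$, which lies in $[a,b]$ by continuity. Put $\P_\alpha=(1-\alpha)\P+\alpha M$ for an interior $M$. If $\theta\in I$, choose $M$ of level $\theta$. Betweenness extends to $f$ by continuity, so $f(\P_\alpha)=\theta$. If $\theta$ is an endpoint, choose any $M$. In both cases $\ell_{f(\P_\alpha)}\to\ell_\theta$ as $\alpha\downarrow0$. Since $f(\P_\alpha)$ is optimal for $\P_\alpha$, the report $\theta$ is optimal for $\P$.
\end{proof}

Uniqueness of the loss is not confined to real-valued properties.

\begin{prop}[Uniqueness for arbitrary reports]\label{prop:vector}
Let $\PP$ be the open simplex on a finite $\Z$, and let $\ell$ elicit a single-valued $f$ with an arbitrary range. Suppose that each level set of $\Theta$ is a proper affine section of $\PP$ on which the Bayes risk $L$ is not constant. Then every loss $\ell'$ eliciting $f$ equals $a\ell+b$ for constants $a>0$ and $b$.
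\end{prop}

\begin{proof}
By Proposition~\ref{prop:saddle}, every report is $\theta=\Theta(P)$ for some $P$. If $\Theta(Q)\ne\theta$, then $P$ is the only point of level $\theta$ in $[P,Q]$. The same proposition shows that $f([P,Q])=\theta$ if and only if $\ell_\theta(Q-P)\le0$, and likewise for $\ell'$. The directions of such $Q-P$ are dense in $D$. By hypothesis, $\ell_\theta(e)\ne0$ for some direction $e$ of the level set. So $\ell'_\theta|_D$ is a positive multiple of $\ell_\theta|_D$.

Let $y$ be a supergradient of $L$ at $P$. If $y(Q-P)\le0$, then $P$ maximizes $L$ on $[P,Q]$, so $\ell_\theta(Q-P)\le0$. Hence $\ell_\theta|_D$ is a multiple of $y$. Since $L=\ell_\theta$ on the level set, $y(e)=\ell_\theta(e)\ne0$, and so $y=\ell_\theta|_D$. Thus the concave function $L$ is continuously differentiable. The same holds for the Bayes risk $L'$ of $\ell'$.

The gradients of $L$ and $L'$ are parallel and non-zero, so $L'=h\circ L$ near $P$ for some function $h$. Along $e$, both risks are affine and non-constant. So $h$ is affine near $L(P)$. By connectedness, $L'=aL+b$ on $\PP$. Finally, $\ell_\theta$ and $\ell'_\theta$ are the tangent planes of $L$ and $L'$ at $P$.
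\end{proof}

For example, this applies to the loss $|z-\theta|^2$ on a finite $\Z\subseteq\RR^m$ whenever $|z|^2$ is not affine on $\Z$.

\section{Conclusion and open questions}

For regular real-valued IP-properties, we have characterized approximate elicitability, identifiability and elicitability, and we have described all eliciting losses. Everything is determined by pairs of distributions. Singletons give the estimating equation, and segments give the direction of the loss. An integration then gives its scale, with freedom only at degenerate levels.

Theorem~\ref{thm:main} does not cover discontinuous, set-valued or vector-valued properties. Of our results, only Propositions~\ref{prop:saddle} and~\ref{prop:vector} go beyond real-valued reports. Lemma~\ref{lem:int} relies on the order of the real line. What replaces it for vector-valued reports? How does the characterization change if the IPs are restricted to Wasserstein or divergence balls? When (F) fails, how many samples does it take to learn the property through the approximating losses?

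\end{document}
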